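# Limit Cycles and Error Floors of Proximal-Gradient Descent With Repeatable Computational Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic convergence bounds for approximate proximal-gradient descent (AxPGD) treat the error of each iteration as a new random draw. A deterministic machine, however, makes the same error whenever it receives the same input. We keep the error distribution, attach one draw to each point of a grid of spacing $\Delta$, and ask whether the usual model becomes correct as $\Delta\to0$. For a class of problems that allows least-squares terms, $\ell_1$ penalties and box constraints, the answer depends on the dimension $d$ of the solution set. Long-run averages are predicted correctly if $d\le2$. If $d\ge3$, the iterates end in a cycle whose length stays bounded in probability, and we determine its limit law. For least squares with $n$ unknowns, the averaged iterate has an expected error floor of exact order $\Delta^{n/2}\log(1/\Delta)$, $\Delta^{n/3}$, $1/\log(1/\Delta)$ and $1$ for $d=0$, $1$, $2$ and $d\ge3$, respectively. With new draws this floor is zero. We also show that an arbitrarily rare extreme error can become permanent.

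**Key words.** Convex optimization, proximal-gradient descent, approximate algorithms, limit cycles, random mappings

**AMS subject classifications.** 90C25, 65G50, 60J10

## 1. INTRODUCTION

Consider the composite problem
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=g(x)+h(x),\tag{1.1}
$$
with $g$ smooth and convex, and $h$ convex but possibly nonsmooth. On approximate hardware, proximal-gradient descent with stepsize $s$ takes the form
$$
x^{k+1}=\operatorname{prox}_{sh}\big(x^k-s(\nabla g(x^k)+\epsilon^k)\big)+r^k,\tag{1.2}
$$
where $\epsilon^k$ is a gradient error and $r^k$ is a residual.

Hamadouche, Wallace and Mota [1] study (1.2) when the errors have a small variance and a large range, that is, when extreme errors are rare. They point out that such errors are in fact deterministic. For the analysis, they model them as random variables with zero conditional mean given the past.

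The two descriptions conflict as soon as the machine returns to a state that it has already visited. From then on it repeats its errors forever. One would expect this effect to disappear when the iterates are stored with enough bits, which leads to the following question.

*If errors are random across inputs but repeatable for each input, does the usual model predict the long-run behaviour of AxPGD in the limit of high storage precision?*

### 1.1. Our approach

Until its first repetition, the iteration with repeatable errors is a Markov chain. Its long-run behaviour is therefore determined by the first loop that this chain closes.

The chain contracts across the solution set and diffuses along it. If that set has dimension $d$, loops of length $m$ close at a rate proportional to $m^{-d/2}$. Short loops prevail exactly when $\sum_m m^{-d/2}$ converges. The proximal map adds a second effect, because it merges many inputs on low-dimensional faces and loops tend to close there.

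### 1.2. Applications

The results indicate for how many iterations a probabilistic convergence assertion, or a test with injected noise, describes a deterministic solver. They cover rank-deficient least squares and, under a nondegeneracy condition, strongly convex $\ell_1$-penalized problems such as the control problem in [1].

### 1.3. Contributions

- We determine the order of the expected time to the first repetition (Theorem 3.4).
- We prove that the usual model is asymptotically correct for $d\le2$, and we identify the law of the final cycle for $d\ge3$ (Theorems 3.5 and 3.6).
- We give matching upper and lower bounds on the error floor of averaged least squares for every $d$ (Theorem 3.7).
- We exhibit a sparse problem whose final error is set by the range of the errors, however small their variance (Corollary 4.1).

### 1.4. Organization

Section 2 reviews earlier work. Section 3 contains the models, the theorems and their proofs. Section 4 works out an example, and Section 5 concludes.

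## 2. RELATED WORK

Schmidt, Le Roux and Bach [3] bound the effect of arbitrary error sequences in terms of their norms. Under conditional mean independence, [2] obtains probabilistic bounds, which [1] refines with Bernstein's inequality. For large $k$, the refined bound on the objective error has the form
$$
\mathbb E[\epsilon_h]+O\!\left(\frac{\gamma\sigma}{\sqrt k}\right)+\frac{\|x^0-x^\star\|^2}{2sk}.\tag{2.1}
$$
Here $\epsilon_h$ is the suboptimality of the proximal step, $\sigma$ collects the standard deviations of the error terms, and $\gamma$ sets the confidence level.

Mean independence does hold for stochastic rounding with newly drawn random bits [4]. Gradient methods with stochastic rounding are analysed in [5, 6, 7]. Constant-step stochastic gradient descent is studied as a Markov chain in [8].

Periodicity caused by finite precision is a classical subject for chaotic maps. The random-mapping heuristic predicts periods of the order of the square root of the effective number of states [10, 11, 12]. Ah-Weng and Coveney [13] study the resulting loss of accuracy in long time averages. Kim, Montenegro, Peres and Tetali [14] prove a birthday theorem for Markov chains.

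Our repetition time for $d=0$ agrees with the birthday heuristic, and our count of coincident pairs follows the usual birthday argument. The threshold between $d=2$ and $d=3$ comes from Pólya's recurrence criterion [15]. Cycle weights $m^{-d/2}$ also occur in the ideal Bose gas [16]. Lemma 3.2 uses Lindeberg's replacement method with an induction, as in martingale limit theory [17]. To our knowledge, the dichotomy, the cycle law and the error floors below are new.

## 3. MAIN RESULTS

### 3.1. Setup and algorithm

The iterates are stored on the unbounded grid $\Delta\mathbb Z^n$. Define
$$
\Phi(x,e)=\operatorname{prox}_{sh}\big(x-s\nabla g(x)-se\big),\qquad Q(y,u)=\Delta\lfloor y/\Delta+u\rfloor,
$$
with the floor taken entrywise. We study
$$
x^{k+1}=Q\big(\Phi(x^k,\epsilon^k),u^k\big).\tag{3.1}
$$
If $u$ is uniform on $[0,1)^n$, the residual $r=Q(y,u)-y$ has mean zero and norm at most $\sqrt n\Delta$. Thus (3.1) is an instance of (1.2).

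### 3.2. Problem assumptions and error models

**Assumption 1 (The problem).** There is a subspace $V\subset\mathbb R^n$ of dimension $d<n$ such that the following hold.

- The function $g$ is convex, has an $L$-Lipschitz gradient, is invariant under translations by $V$, and is $\mu$-strongly convex on $V^\perp$. The stepsize satisfies $0<s\le1/L$.
- We have $h(x)=\sum_ih_i(x_i)$. Each $h_i$ is closed, convex and piecewise linear with finitely many pieces, on an interval with nonempty interior.
- We have $h_i\equiv0$ whenever some vector of $V$ has a nonzero $i$th entry.

The solution set is then $x^\star+V$. The *kinks* of $h_i$ are its breakpoints and the finite endpoints of its domain. We fix $x^0\in\operatorname{dom}h$ and let $\Delta\to0$ through values for which $x^0$ and all kinks lie on the grid. For dyadic data one can take $\Delta=2^{-b}$.

An *error pair* $(\epsilon,u)$ consists of two independent vectors. The vector $\epsilon$ has mean zero and a fixed, continuous, compactly supported density $\varphi$. The vector $u$ is uniform on $[0,1)^n$.

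**Model 1 (Fresh errors).** Each iteration uses an independent error pair.

**Model 2 (Repeatable errors).** An independent error pair is drawn once for each grid point. Iteration $k$ uses the pair attached to $x^k$.

Write $X_k$ for the Markov chain of Model 1, $P$ for its transition matrix, and $\mathbb P_x$ for its law from $x$. Let
$$
\tau=\min\{k:X_k\in\{X_0,\dots,X_{k-1}\}\},
$$
and define the period $\ell\ge1$ by $X_\tau=X_{\tau-\ell}$. Before time $\tau$, every step of Model 2 consults an unused pair. We can therefore couple the models so that $x^k=X_k$ for $k\le\tau$, after which $x^k$ has period $\ell$.

Let $\Pi$ and $\Pi_V$ be the orthogonal projections onto $V^\perp$ and $V$. With $\theta=1-s\mu<1$, Assumption 1 gives
$$
\begin{gathered}
\Phi(x+v,e)=\Phi(x,e)+v\quad(v\in V),\qquad \Pi_V\Phi(x,e)=\Pi_V(x-se),\\
\|\Pi\Phi(x,e)-\Pi\Phi(y,e)\|\le\theta\|\Pi(x-y)\|.
\end{gathered}\tag{3.2}
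$$
Consider the *unrounded chain* $Y_{k+1}=\Phi(Y_k,\epsilon^k)$ with fresh errors. By (3.2), $\Pi Y_k$ is an iteration of random contractions. It has a unique stationary law $\pi$, with compact support $K\subset V^\perp$ (see [9]). The set $K$ is the unique nonempty compact solution of $K=\Pi\Phi(K,\operatorname{supp}\varphi)$.

A *face* is a set obtained by prescribing, for each entry, either a kink or an open linear piece of $h_i$. Let $\nu(x)$ be the dimension of the face containing $x$, that is, the number of entries that are not kinks. Then $\nu(x)=\nu(\Pi x)$. Put
$$
D=\min_{x\in K}\nu(x),\qquad \mathcal M=\{x:\nu(x)=D\}.
$$

**Assumption 2 (Nondegeneracy).** We have $D\ge1$ and $\pi(\mathcal M)>0$.

For $h=0$ this is automatic, with $D=n$. For an $\ell_1$ penalty on all entries, $D$ is the smallest support size attained on $K$. It depends on the errors only through the support of their distribution. Assumptions 1 and 2 are in force from now on.

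On $\mathcal M$, the law of $\Phi(x,\epsilon)$ has the $D$-dimensional density
$$
p(x,y)=s^{-D}\int_{\partial h(y)}\varphi\Big(\frac{x-y}{s}-\nabla g(x)-w\Big)\,dw.\tag{3.3}
$$
The integral is over a box of dimension $n-D$, and means evaluation at a point if $D=n$. The function $p$ is bounded, and it is uniformly continuous when $y$ is restricted to one face. It is unchanged when both arguments are translated by the same vector of $V$.

Below, $c$ and $C$ denote positive constants that may depend on the problem, $s$, $\varphi$ and $x^0$, but not on $\Delta$ or on time indices. We write $a\asymp b$ for $cb\le a\le Cb$. All estimates are for sufficiently small $\Delta$, and $m_*=\Delta^{-2n}$.

### 3.3. Return probabilities

Let $\delta(x)=\operatorname{dist}(\Pi x,K)$. By (3.2),
$$
\delta(X_{k+1})\le\theta\,\delta(X_k)+\sqrt n\Delta.\tag{3.4}
$$
Hence $\mathcal B=\{x\in\operatorname{dom}h:\delta(x)\le\delta(x^0)+1\}$ is invariant. All starting points $x$ of the chain below are grid points of $\mathcal B$.

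Since $\nu$ is lower semicontinuous, there is $\delta_0\in(0,1]$ such that $\nu\ge D$ on $\mathcal N=\{x\in\mathcal B:\delta(x)\le\delta_0\}$. By (3.4), a point that is visited twice satisfies $\delta\le\sqrt n\Delta/(1-\theta)$. Thus *every repeated point lies in $\mathcal N$*.

We will use the following coupling. Start $X$ at $x$. Start $Y$ with $\Pi_VY_0=\Pi_Vx$ and $\Pi Y_0\sim\pi$, and give both chains the same gradient errors. Then
$$
\|\Pi(X_k-Y_k)\|\le C(\theta^k+\Delta),\qquad \|\Pi_V(X_k-Y_k)\|\le k\sqrt n\Delta.\tag{3.5}
$$

**Lemma 3.1 (One step).** *For grid points $x,y\in\operatorname{dom}h$, we have $P(x,y)\le C\Delta^{\nu(y)}$. If $y\in\mathcal M$, then $P(x,y)=\Delta^D\big(p(x,y)+o(1)\big)$, uniformly as $\Delta\to0$.*

*Proof.* Let $a=x-s\nabla g(x)-s\epsilon$. Averaging over $u$ gives
$$
P(x,y)=\mathbb E\prod_i\Big(1-\frac{|\operatorname{prox}_{sh_i}(a_i)-y_i|}{\Delta}\Big)_+ .
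$$
If $y_i$ is not a kink, then $(y_i-\Delta,y_i+\Delta)$ contains no kink. As a function of $a_i$, the $i$th factor is then a tent of half-width $\Delta$ and integral $\Delta$, centred at $y_i+sh_i'(y_i)$.

If $y_i$ is a kink, the factor equals $1$ on $y_i+s\,\partial h_i(y_i)$ and vanishes at distance $\Delta$ or more from this interval. The density of $a$ is a translate of a fixed continuous function with compact support. Integration gives both claims. ∎

The next lemma controls the motion $Z_k=\Pi_VX_k$ along the solution set. Rounding makes its increments dependent, so the classical local limit theorem does not apply.

**Lemma 3.2 (Motion along the solution set).** *There is $R_0\ge1$ such that, for $0\le m\le m_*$, $z\in V$ and $R>0$,*
$$
\mathbb P_x(\|Z_m-z\|\le R)\le C_R(1+m)^{-d/2},\qquad \mathbb P_x(\|Z_m-Z_0\|\le R_0)\ge c(1+m)^{-d/2}.
$$

*Proof.* The case $d=0$ is trivial. Otherwise choose linear coordinates on $V$ in which $s\Pi_V\epsilon$ has covariance $I$. By (3.2), the increments $\zeta$ of $Z$ are bounded and have conditional mean zero. Their conditional covariance is $I+O(\Delta^2)$, since the residual is centred given $\epsilon$.

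Let $\gamma_t(z)=t^{-d/2}e^{-\|z\|^2/(2t)}$, which solves the heat equation. Expand to second order in space and to first order in time. For $t\ge1$, this gives
$$
\big|\mathbb E[\gamma_t(z+\zeta)\mid\text{past}]-\gamma_{t+1}(z)\big|\le C\big(t^{-3/2}+\Delta^2t^{-1}\big)\gamma_{4t}(z).\tag{3.6}
$$
Here we used that the spatial derivatives of order $j\le4$ of $\gamma_{t'}$ at $z'$ are at most $Ct^{-j/2}\gamma_{4t}(z)$ when $t\le t'\le t+1$ and $z'-z$ is bounded.

We claim that, for a large constant $t_0$, all $z$ and all $m\le m_*$,
$$
\big|\mathbb E_x\gamma_{t_0}(Z_m-z)-\gamma_{t_0+m}(Z_0-z)\big|\le\tfrac12(t_0+m)^{-d/2}.\tag{3.7}
$$
This holds for $m=0$. Suppose that it holds at all times $j<m$, and put $b_j=t_0+m-j-1$. The function $\gamma_{4b_j}$ is an average of translates of $\gamma_{t_0}$, so
$$
\mathbb E_x\gamma_{4b_j}(Z_j-z)\le\min\{2(t_0+j)^{-d/2},\,b_j^{-d/2}\}\le C(t_0+m)^{-d/2}.
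$$
Apply (3.6) at step $j$ with $t=b_j$, and sum over $j<m$. The sum telescopes, so the left side of (3.7) is at most
$$
C(t_0+m)^{-d/2}\big(t_0^{-1/2}+\Delta^2\log(1/\Delta)\big),
$$
with $C$ independent of $t_0$. Choosing $t_0$ large and then $\Delta$ small completes the induction.

The upper bound of the lemma follows because $\gamma_{t_0}$ is bounded below on each ball. For the lower bound, (3.7) gives
$$
\mathbb E_x\gamma_{t_0}(Z_m-Z_0)\ge\tfrac12(t_0+m)^{-d/2}.
$$
Cover $V$ by unit cubes and apply the upper bound to each cube. If $R_0$ is large, the event $\|Z_m-Z_0\|>R_0$ contributes at most $\frac14(t_0+m)^{-d/2}$ to this expectation. Since $\gamma_{t_0}\le1$, the lower bound follows. ∎

**Lemma 3.3 (Returns).**

*(a) For $i\le j$ and $1\le m\le m_*$,*
$$
\mathbb P_x(X_{j+m}=X_i\mid X_0,\dots,X_j)\le C\Delta^Dm^{-d/2}.\tag{3.8}
$$

*(b) There are an integer $T_0\ge2$, independent of $\Delta$, and a set of grid points $\mathcal G\subset\mathcal N$ such that*
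$$
P^{T_0}(x,y)\ge c\Delta^D\quad\text{if }y\in\mathcal G\text{ and }\|\Pi_V(x-y)\|\le R_0,\tag{3.9}
$$
$$
\mathbb P_x(X_k\in\mathcal G)\ge c\quad\text{if }k\ge T_0,\tag{3.10}
$$
$$
P^m(y,y)\ge c\Delta^Dm^{-d/2}\quad\text{if }y\in\mathcal G\text{ and }T_0\le m\le m_*.\tag{3.11}
$$

*Proof.* (a) A return requires $X_i\in\mathcal N$, and it requires $Z_{j+m-1}$ to lie within a fixed distance of $Z_i$. Apply Lemma 3.2 to the first $m-1$ steps and Lemma 3.1 to the last one.

(b) Since $\pi(\mathcal M)>0$, stationarity provides $a\in K$ and $b\in\mathcal M$ with $p(a,b)>0$. In particular, $\Pi b\in K$. Choose $\eta\in(0,\delta_0]$ so small that $p(a',b')\ge c$ whenever $\|a'-a\|<\eta$, $\|b'-b\|<\eta$ and $b'\in\mathcal M$. Let $\mathcal G$ consist of the grid points $y\in\mathcal M$ with $\|\Pi(y-b)\|<\eta$.

Take $x,y$ as in (3.9), and put $v=\Pi_V(y-b)$. We steer the unrounded chain from $x$ to a neighbourhood of $a+v$, using $T_2$ errors followed by $T_1$ errors.

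Choose $T_1$ so that, with positive probability, $T_1$ errors bring the projection of every point of $\mathcal B$ within $\eta/4$ of $a$. This is possible because a stationary trajectory ends within $\eta/8$ of $a$ with positive probability, and all other projected trajectories end within $C\theta^{T_1}$ of it.

Condition on such a choice of the last $T_1$ errors. To bring the $V$-component within $\eta/4$ of $v$, the first $T_2$ errors must produce a displacement within $\eta/4$ of a prescribed vector in a fixed bounded set. For i.i.d. centred vectors with a bounded density and finite covariance, the density of the normalized sum converges uniformly to the Gaussian density [18, Theorem 19.1]. For a large fixed $T_2$, the required displacement therefore has probability at least $c$.

On these events, the rounded chain is within $\eta/2+(T_1+T_2)\sqrt n\Delta<\eta$ of $a+v$. Since $\|y-b-v\|<\eta$, Lemma 3.1 gives (3.9) with $T_0=T_1+T_2+1$.

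At least $c\Delta^{-D}$ grid points of $\mathcal M$ lie within $\eta$ of $\Pi b+\Pi_Vx$. Summing (3.9) over them gives (3.10) for $k=T_0$, and the Markov property extends it to larger $k$. Finally, (3.11) follows from the lower bound of Lemma 3.2 at time $m-T_0$, followed by (3.9). ∎

### 3.4. Time to the first repetition

Put $G(k)=\sum_{m=1}^km^{-d/2}$ and $\omega=\Delta^D\,\mathbb E\tau$.

**Theorem 3.4 (Duration of validity of the fresh-error model).** *The laws of $(x^0,\dots,x^k)$ under Models 1 and 2 differ by at most $CkG(k)\Delta^D$ in total variation. Under Model 2 the iterates are almost surely eventually periodic, and the following orders hold.*

| | $d=0$ | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|---|
| $\mathbb E\tau\asymp$ | $\Delta^{-D/2}$ | $\Delta^{-2D/3}$ | $\Delta^{-D}/\log(1/\Delta)$ | $\Delta^{-D}$ |
| $\omega\asymp$ | $\Delta^{D/2}$ | $\Delta^{D/3}$ | $1/\log(1/\Delta)$ | $1$ |

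*Proof.* Let $W_k$ count the pairs $i<j\le k$ with $X_i=X_j$. For $k\le m_*$, (3.8) gives
$$
\mathbb P_x(\tau\le k)\le\mathbb E_xW_k\le CkG(k)\Delta^D.\tag{3.12}
$$
The coupling of the two models proves the total variation bound, which is trivial for $k>m_*$.

Let $k_*$ be the least $k$ with $kG(k)\ge\Delta^{-D}$. Then $k_*\to\infty$, $k_*\le m_*$ and $k_*G(k_*)\Delta^D\asymp1$. Applying (3.12) to a small constant multiple of $k_*$ gives $\mathbb E\tau\ge ck_*$.

For the converse, (3.10) and (3.11) give
$$
\mathbb E_xW_{k_*}\ge\sum_{T_0\le i\le k_*/2}\ \sum_{T_0\le m\le k_*/2}c\Delta^Dm^{-d/2}\ge c.
$$
On the event $\tau\le k_*$, exactly one coincident pair has $j\le\tau$. For each $i$, apply (3.8) at the stopping time $\max(i,\tau)$. The conditional expected number of coincident pairs $(i,j)$ with $\tau<j\le k_*$ is then at most $C\Delta^DG(k_*)$. Summing over $i$,
$$
\mathbb E_xW_{k_*}\le\mathbb P_x(\tau\le k_*)\big(1+Ck_*G(k_*)\Delta^D\big).
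$$
Hence $\mathbb P_x(\tau\le k_*)\ge c$, uniformly in $x$. Applying this to consecutive blocks of $k_*$ steps gives $\mathbb E\tau\le Ck_*$. The table follows because $G(k)$ has order $k$, $\sqrt k$, $\log k$ and $1$ in the four cases. ∎

### 3.5. The limit cycle

Let $\mathcal C=(\Pi x^{\tau-\ell},\dots,\Pi x^{\tau-1})$ be the projected final cycle. For the unrounded chain with $Y_0\sim\pi$, define a finite measure $\lambda_m$ on $(V^\perp)^m$ by
$$
\lambda_m(\psi)=\mathbb E\big[\mathbf 1_{\mathcal M}(Y_0)\,p(Y_{m-1},Y_0)\,\psi(\Pi Y_0,\dots,\Pi Y_{m-1})\big].\tag{3.13}
$$
This measure does not depend on $\Delta$.

**Theorem 3.5 (Cycles of a given length).** *For each $m\ge1$ and each continuous $\psi$,*
$$
\mathbb E[\psi(\mathcal C);\,\ell=m]=\omega\big(\lambda_m(\psi)+o(1)\big)\qquad(\Delta\to0).
$$
*Moreover, $\lambda_m(1)\le Cm^{-d/2}$ for all $m$, and $\lambda_m(1)\ge cm^{-d/2}$ for $m\ge T_0$.*

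*Proof.* For the moment, let $\psi$ be any measurable function that is bounded on $(\Pi\mathcal B)^m$, with supremum norm $\|\psi\|_\infty$ there. Put
$$
J_i=\psi(\Pi X_i,\dots,\Pi X_{i+m-1})\,\mathbf 1\{X_{i+m}=X_i\}.
$$
Decomposing according to the starting time of the cycle gives
$$
\mathbb E[\psi(\mathcal C);\,\ell=m]=\sum_{i\ge0}\mathbb E[J_i;\,\tau\ge i+m].\tag{3.14}
$$
If $\psi\ge0$, we may enlarge the event to $\{\tau>i\}$. The Markov property then yields
$$
\mathbb E[\psi(\mathcal C);\,\ell=m]\le\mathbb E\tau\cdot\sup_x\mathbb E_xJ_0.\tag{3.15}
$$

Now fix $T\ge1$. In (3.14), delete the terms with $i<T$, and replace the event in each remaining term by $\{\tau>i-T\}$. By (3.8), the deleted terms total at most $CT\Delta^D\|\psi\|_\infty$.

The added events $\{i-T<\tau<i+m\}$ are determined by time $i+m-1$, and their probabilities sum to at most $T+m$. Conditionally on each of them, the last step closes the loop with probability at most $C\Delta^D$. Applying the Markov property at time $j=i-T$, we obtain
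$$
\Big|\mathbb E[\psi(\mathcal C);\,\ell=m]-\mathbb E\sum_{j<\tau}\mathbb E_{X_j}J_T\Big|\le C(T+m)\Delta^D\|\psi\|_\infty.\tag{3.16}
$$
For fixed $T$ and $m$, the right side is $o(\omega)$, because $\mathbb E\tau\to\infty$. It remains to prove, for continuous $\psi$, that
$$
\lim_{T\to\infty}\ \limsup_{\Delta\to0}\ \sup_x\big|\Delta^{-D}\mathbb E_xJ_T-\lambda_m(\psi)\big|=0.\tag{3.17}
$$

For large $T$, (3.4) gives $X_T\in\mathcal N$. By Lemma 3.1,
$$
\Delta^{-D}\mathbb E_xJ_T=\mathbb E_x\big[\mathbf 1_{\mathcal M}(X_T)\,p(X_{T+m-1},X_T)\,\psi(\Pi X_T,\dots,\Pi X_{T+m-1})\big]+o(1).
$$
Use the coupling (3.5). At times $T-1,\dots,T+m-1$, the two chains differ by at most $\kappa=C(\theta^{T-1}+(T+m)\Delta)$.

The face containing $\operatorname{prox}_{sh}(a)$ changes only when $a$ crosses one of finitely many axis-parallel hyperplanes. Except with probability $O(\kappa)$, the proximal argument that produces $Y_T$ is farther than $\kappa+\Delta$ from all of them. In that case $X_T$ and $Y_T$ lie on the same face.

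By uniform continuity on each face, replacing $X$ by $Y$ changes the last expectation by a quantity that tends to zero with $\kappa$. After this replacement the expectation equals $\lambda_m(\psi)$, by stationarity and invariance under $V$. This proves (3.17).

The bounds on $\lambda_m(1)$ follow from (3.17) together with (3.8), (3.10) and (3.11). ∎

For a Lipschitz function $\phi$ on $V^\perp$, write
$$
\bar\phi=\lim_{k\to\infty}\frac1k\sum_{i<k}\phi(\Pi x^i)
$$
for its long-run average under Model 2. This is its average over $\mathcal C$. Under Model 1, by (3.5) and the ergodic theorem, all limit points of these averages are almost surely within $O(\Delta)$ of $\pi(\phi)$.

**Theorem 3.6 (The dimension threshold).**

*(a) For each Lipschitz $\phi$ and each $\eta>0$,*
$$
\mathbb P\big(|\bar\phi-\pi(\phi)|>\eta\big)\le C_{\phi,\eta}\,\omega.
$$
*If $d\le2$, then $\bar\phi\to\pi(\phi)$ and $\ell\to\infty$ in probability as $\Delta\to0$.*

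*(b) If $d\ge3$, then $\Lambda=\sum_m\lambda_m(1)$ is finite and positive, and $\Delta^D\mathbb E\tau\to1/\Lambda$. The pair $(\ell,\mathcal C)$ converges in distribution, with*
$$
\mathbb E[\psi(\mathcal C);\,\ell=m]\longrightarrow\lambda_m(\psi)/\Lambda
$$
*for continuous $\psi$. In addition, $\mathbb P(x^\tau\in\mathcal M)\to1$.*

*Proof.* (a) By (3.2), changing one gradient error changes $\sum_{i<m}\phi(\Pi Y_i)$ by at most a constant. The conditional mean of this sum given $Y_0$ is within a constant of $m\pi(\phi)$.

McDiarmid's inequality [19] bounds the probability of a deviation $t$ by $2e^{-2t^2/(mB^2)}$ when each of $m$ independent inputs has influence at most $B$. Together with (3.5), it gives
$$
\sup_x\mathbb P_x\Big(\Big|\frac1m\sum_{i<m}\phi(\Pi X_i)-\pi(\phi)\Big|>\eta\Big)\le Ce^{-cm},
$$
with constants depending on $\phi$ and $\eta$.

Take $\psi$ in (3.15) to be the indicator of this deviation. The closing step has conditional probability at most $C\Delta^D$, so the right side of (3.15) is at most $C\omega e^{-cm}$. Summing over $m$ proves the bound. For $d\le2$ we have $\omega\to0$, and Theorem 3.5 gives $\mathbb P(\ell=m)\to0$ for each $m$.

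(b) Here $\omega\asymp1$. By (3.15), (3.8) and Markov's inequality,
$$
\mathbb P(\ell>m_1)\le C\omega\sum_{m>m_1}m^{-d/2}+\mathbb P(\tau>m_*)\le Cm_1^{1-d/2}+C\Delta^n.
$$
Thus $\ell$ is tight as $\Delta\to0$. Summing Theorem 3.5 over $m\le m_1$ with $\psi=1$, and letting $m_1\to\infty$, gives $\omega\Lambda\to1$. The limit law follows.

Finally, (3.15) and Lemma 3.1 give
$$
\mathbb P(\ell=m,\ x^\tau\notin\mathcal M)\le C\Delta^{D+1}\mathbb E\tau\to0.
$$
Tightness of $\ell$ completes the proof. ∎

If $D>d$, as is always the case for $h=0$, then $\pi$ has no atoms. It cannot be approached by averages over cycles of bounded length. For such problems, the fresh-error model is asymptotically correct **if and only if $d\le2$**.

### 3.6. Error floors for least squares

**Theorem 3.7 (Exact order of the floor).** *Let $g(x)=\frac12\|Ax-b\|^2$ with $A\ne0$, let $h=0$, and let $d=\dim\ker A$. Define*
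$$
\mathcal E=\lim_{k\to\infty}f\Big(\frac1k\sum_{i<k}x^i\Big)-f(x^\star).
$$
*Under Model 1, $\mathcal E=0$ almost surely. Under Model 2,*
$$
\mathbb E\,\mathcal E\asymp
\begin{cases}
\Delta^{n/2}\log(1/\Delta),&d=0,\\
\Delta^{n/3},&d=1,\\
1/\log(1/\Delta),&d=2,\\
1,&d\ge3.
\end{cases}
$$

*Proof.* The assumptions hold with $V=\ker A$ and $D=n$. For the fresh chain, let $S_m=\sum_{i<m}\Pi(r^i-s\epsilon^i)$. This martingale has bounded increments whose conditional second moments are bounded below. Hence
$$
\mathbb E_x\|S_m\|^2\ge cm,\qquad \mathbb E_x\|S_m\|^4\le Cm^2.
$$
Summing the iteration gives
$$
sA^\top A\sum_{i<m}(X_i-x^\star)=S_m+\Pi(X_0-X_m).\tag{3.18}
$$
The last term is bounded, and $S_m/m\to0$ almost surely. This proves the claim for Model 1.

Put $\psi_m=\|m^{-1}\sum_{i<m}\Pi(X_i-x^\star)\|^2$, regarded as a function of $m$ projected points. It is bounded uniformly in $m$. Under Model 2 we have $\mathcal E\asymp\psi_\ell(\mathcal C)$.

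*Upper bound.* By (3.18), $\mathbb E_x\psi_m^2\le Cm^{-2}$. For $m\le m_*$, Lemmas 3.1 and 3.2 and the Cauchy–Schwarz inequality give
$$
\mathbb E_x[\psi_m;\,X_m=x]\le C\Delta^n\,\mathbb E_x[\psi_m;\,\|Z_{m-1}-Z_0\|\le C]\le C\Delta^nm^{-1-d/4}.
$$
By (3.15) and $\mathbb P(\tau>m_*)\le\Delta^n\omega$,
$$
\mathbb E\,\mathcal E\le C\omega\sum_{m\le m_*}m^{-1-d/4}+C\Delta^n\omega.
$$
This is $O(\omega\log(1/\Delta))$ for $d=0$, and $O(\omega)$ otherwise.

*Lower bound for $d\ge1$.* The measure $\lambda_{T_0}$ is nonzero. Conditionally on the preceding points, $\Pi Y_{T_0-1}$ has a density on $V^\perp\ne\{0\}$. Thus $\psi_{T_0}>0$ holds $\lambda_{T_0}$-almost everywhere, and Theorem 3.5 gives $\mathbb E\,\mathcal E\ge c\omega$.

*Lower bound for $d=0$.* By (3.18), $m^2\psi_m\ge c\|S_{m-T_0}\|^2-C$. Apply (3.9) to the last $T_0$ steps. For $y\in\mathcal G$ and all $m$ above a constant $m_0$, we obtain
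$$
\mathbb E_y[\psi_m;\,X_m=y]\ge\frac{c\Delta^n}{m^2}\,\mathbb E_y\big(c\|S_{m-T_0}\|^2-C\big)_+\ge\frac{c\Delta^n}{m}.
$$
Now (3.10) and (3.16), with $T=T_0$, give
$$
\mathbb E[\psi_m(\mathcal C);\,\ell=m]\ge c\omega/m-Cm\Delta^n.
$$
Since $\omega\asymp\Delta^{n/2}$, the second term is negligible for $m_0\le m\le\Delta^{-n/8}$. Summing over this range yields $\mathbb E\,\mathcal E\ge c\omega\log(1/\Delta)$. Substituting the orders of $\omega$ from Theorem 3.4 completes the proof. ∎

For this problem the proximal suboptimality is $\|r^k\|^2/(2s)=O(\Delta^2)$, so (2.1) tends to $O(\Delta^2)$. Theorem 3.7 shows that a floor of this size does not extend to repeatable errors. For $d=2$ the expected floor is inversely proportional to the number of fractional bits, and for $d\ge3$ it does not tend to zero.

## 4. A WORKED EXAMPLE

When $d\ge3$, Theorem 3.6(b) places the final cycle on a face of smallest reachable dimension at least once per period, however rarely the fresh chain visits such faces. The following example makes this explicit.

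Let the entries of $\epsilon$ be independent, with a continuous even density $\varphi_1$ that is maximal at $0$ and positive exactly on $(-M,M)$. Denote its variance by $\sigma^2$. Fix $0<\alpha<M$ and $d\ge3$, take $s=1$, and consider
$$
f(x)=\tfrac12(x_1-\alpha-M)^2+M|x_1|,\qquad x\in\mathbb R^{1+d}.\tag{4.1}
$$

**Corollary 4.1 (A rare extreme error becomes permanent).** *Under Model 1,*
$$
\mathbb Ef(x^k)-f(x^\star)\le\tfrac12(\sigma+\Delta)^2\qquad\text{for all }k\ge1.
$$
*Under Model 2, the probability that the iterates stop at a point with $f(x)-f(x^\star)=\frac12\alpha^2$ has lower limit at least*
$$
\kappa_d=\frac{\varphi_1(0)^d}{\sum_{m\ge1}\varphi_1^{*m}(0)^d}
$$
*as $\Delta\to0$, where $\varphi_1^{*m}$ is the $m$-fold convolution. This number does not depend on $\alpha$, exceeds $1/6$, and tends to $1$ as $d\to\infty$.*

*Proof.* The first entry of $\Phi(x,\epsilon)$ is $(\alpha-\epsilon_1)_+$. For $x_1\ge0$, we have $f(x)-f(x^\star)=\frac12(x_1-\alpha)^2$. The objective error after any step is therefore at most $\frac12(|\epsilon_1|+\Delta)^2$, which proves the first claim.

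Let $q=\mathbb P(\epsilon_1\ge\alpha)>0$. Here $\mathcal M=\{x_1=0\}$, $D=d$ and $\pi(\mathcal M)=q$. Moreover,
$$
p(x,y)=q\prod_{i\ge2}\varphi_1(x_i-y_i),\qquad \lambda_m(1)=q^2\varphi_1^{*m}(0)^d.
$$
By Theorem 3.6(b), the probability of stopping at a fixed point in $\mathcal M$ tends to $\lambda_1(1)/\Lambda=\kappa_d$. The factor $q^2$ cancels.

Every bounded probability density on $\mathbb R$ satisfies $\|\varphi_1^{*m}\|_\infty\le\sqrt{2/m}\,\|\varphi_1\|_\infty$ [20]. Hence
$$
\kappa_d^{-1}\le1+\sum_{m\ge2}(2/m)^{3/2}<6.
$$
For $m\ge2$ we also have $\varphi_1^{*m}(0)\le\int\varphi_1^2<\varphi_1(0)$. Dominated convergence gives $\kappa_d\to1$. ∎

No error sequence with entries bounded by $M$ can produce an objective error above $\frac12(M+\Delta)^2$ in (4.1). Since $\alpha$ may be arbitrarily close to $M$, repeatable random errors come arbitrarily close to this worst case, whatever their variance. The rarity $q$ affects the waiting time and how small $\Delta$ must be, but it does not affect $\kappa_d$.

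## 5. CONCLUSIONS

For the class studied here, the dimension of the solution set decides whether repeatable errors may be treated as fresh ones in the long run. With at most two flat directions, increasing the storage precision recovers the fresh-error averages. With three or more, the iteration ends in a short cycle, and an extreme error can recur at every step.

Model 2 idealizes a deterministic machine: errors at distinct inputs are independent, and there is no overflow. The constants depend on the problem and on the error distribution. We have not treated accelerated methods or ADMM, for which repeating the input of one operation need not repeat the whole state.

## REFERENCES

[1] A. Hamadouche, A. M. Wallace and J. F. C. Mota, *Improved convergence bounds for operator splitting algorithms with rare extreme computational errors*, arXiv:2306.16964, 2023.

[2] A. Hamadouche, Y. Wu, A. M. Wallace and J. F. C. Mota, *Sharper bounds for proximal gradient algorithms with errors*, arXiv:2203.02204, 2022.

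[3] M. Schmidt, N. Le Roux and F. Bach, *Convergence rates of inexact proximal-gradient methods for convex optimization*, NIPS, 2011.

[4] M. P. Connolly, N. J. Higham and T. Mary, *Stochastic rounding and its probabilistic backward error analysis*, SIAM J. Sci. Comput., 43 (2021).

[5] L. Xia, M. E. Hochstenbach and S. Massei, *On the convergence of the gradient descent method with stochastic fixed-point rounding errors under the Polyak–Łojasiewicz inequality*, arXiv:2301.09511, 2023.

[6] Z. Wang and M. W. Mahoney, *Where, when, and how many bits? Scaling laws for SGD with stochastic rounding*, arXiv:2610.41074, 2026.

[7] *On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives*, arXiv:2612.06845, 2026.

[8] A. Dieuleveut, A. Durmus and F. Bach, *Bridging the gap between constant step size stochastic gradient descent and Markov chains*, Ann. Statist., 48 (2020).

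[9] P. Diaconis and D. Freedman, *Iterated random functions*, SIAM Rev., 41 (1999).

[10] B. Harris, *Probability distributions related to random mappings*, Ann. Math. Statist., 31 (1960).

[11] C. Grebogi, E. Ott and J. A. Yorke, *Roundoff-induced periodicity and the correlation dimension of chaotic attractors*, Phys. Rev. A, 38 (1988).

[12] O. E. Lanford III, *Informal remarks on the orbit structure of discrete approximations to chaotic maps*, Experiment. Math., 7 (1998).

[13] R. Ah-Weng and P. V. Coveney, *On the statistical reliability of chaotic simulations at reduced precision*, arXiv:2611.15344, 2026.

[14] J. H. Kim, R. Montenegro, Y. Peres and P. Tetali, *A birthday paradox for Markov chains with an optimal bound for collision in the Pollard rho algorithm for discrete logarithm*, Ann. Appl. Probab., 20 (2010).

[15] G. Pólya, *Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz*, Math. Ann., 84 (1921).

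[16] A. Sütő, *Percolation transition in the Bose gas*, J. Phys. A, 26 (1993).

[17] E. Bolthausen, *Exact convergence rates in some martingale central limit theorems*, Ann. Probab., 10 (1982).

[18] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*, Wiley, 1976.

[19] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics, Cambridge University Press, 1989.

[20] S. G. Bobkov and G. P. Chistyakov, *Bounds on the maximum of the density for sums of independent random variables*, J. Math. Sci., 199 (2014).
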